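# Minimax estimation of the random effect distribution in two-way crossed models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the distribution of the row effects can be estimated in a two-way crossed random effect model, for every fixed pattern of observed cells. The row effects, column effects and errors are independent samples from three unknown distributions whose variances have a known upper bound. When the row effects have a density of Sobolev smoothness $s\ge1/2$, we find the minimax integrated squared error for both the distribution function and the density, up to constants that do not depend on the design. The rate is an explicit function of the numbers of observed cells in the rows. It is unaffected by the column counts and by the connectivity of the design, and one estimator attains it without knowing $s$. Under fourth moments and a condition on the row counts, this estimator is asymptotically equivalent in $L^2$ to the empirical distribution function of the centred unobserved effects. For a complete $g\times h$ table, the condition is $h\log g/g^{1/(s+1)}\to\infty$. We extend the rates to models with interaction and, given $s$ and suitable preliminary slope estimators, to models with bounded covariates.

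## 1 Introduction

Mixed effect models describe a population of units through the distribution of their random effects. This distribution tells us how much raters, schools or genotypes differ, whether the differences are skewed, and how many units are exceptional. It is usually examined by plotting the empirical best linear unbiased predictors (EBLUPs) of the effects (Lange and Ryan, 1989). Jiang (1998) gave conditions under which the empirical distribution of the EBLUPs is consistent, and Verbeke and Lesaffre (1996) showed that it can be misleading.

For crossed effects, Lyu, Sisson and Welsh (2025) proved central limit theorems for the prediction errors of EBLUPs in complete tables whose dimensions both diverge. They deduced that an EBLUP is approximately distributed as a convolution of the random effect distribution with a normal distribution. They then used a quantile plot of EBLUPs to describe the movie effects in a fully observed subtable of rating data. Their theorems concern a fixed number of effects at a time, and leave open how well the distribution itself can be recovered. The question matters most for the tables from which such subtables are cut, where most cells are empty and many rows contain only a few observations.

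With independent groups, this is a problem of deconvolution from repeated measurements; see Li and Vuong (1998), Hall and Yao (2003) and Delaigle, Hall and Meister (2008). Unequal precision has been studied for known error distributions by Delaigle and Meister (2008) and for binomial mixtures by Lee and Kennedy (2026). In both papers an effective sample size governs the rate, and we use the same idea. Jochmans and Weidner (2024) obtained a root-$g$ limit for a bias-corrected empirical distribution of $g$ independent estimates, each based on $h$ observations, when $g/h^4\to0$. All of these results rely on independence between groups. For crossed effects, Franguridi and Moon (2025) gave identification results and left estimation to future work. We are not aware of earlier minimax results for this distribution in general crossed designs.

We consider a table with $g$ rows and $h$ columns, in which a nonrandom set $\mathcal C$ of cells is observed. The model is
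$$
y_{ij}=\mu+\alpha_i+\beta_j+e_{ij},\qquad (i,j)\in\mathcal C. \tag{1}
$$
The $\alpha_i$, $\beta_j$ and $e_{ij}$ are mutually independent and identically distributed within each family. They have mean zero and variance at most one; any known bound on the variances can be reduced to one by rescaling. The intercept and the three distributions are unknown. Row $i$ contains $h_i\ge1$ observed cells, and nothing else is assumed about $\mathcal C$. Our target is the distribution function $F$ of $\alpha_i$. Results for the column effects follow by transposing the table.

We show that, over Sobolev classes of smoothness $s\ge1/2$, the order of the minimax $L^2$ risk depends on the design only through $h_1,\ldots,h_g$. Ignorance of the column effects, of their distribution and of the error distribution costs at most a constant factor in the worst case. This contrasts with fixed effect estimation, whose precision depends on the connectivity of the design (Jochmans and Weidner, 2019).

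The difficulty is that the columns create arbitrary patterns of dependence. If many rows share the same columns, the column effects do not average out across rows. If each column is observed once, they cannot be removed by differencing. Our main device is a combinatorial lemma which differences just enough observations to make every design weakly dependent, while retaining a third of the cells used in each row.

Section 2 introduces the notation and the estimator. Section 3 gives the minimax theorem and the limiting distribution. Sections 4 and 5 treat replicated designs and covariates, and Section 6 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2 Notation

Let $\varphi$ be the characteristic function of $F$ and let $f$ be its density, when it has one. We write $F^{(0)}=F$ and $F^{(1)}=f$, and use $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. Define
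$$
G(k)=\#\{i:h_i\ge k\},\qquad N(t)=\sum_{i=1}^g I(h_i\ge t)\exp(-t^2/h_i).
$$
The nonincreasing function $N(t)$ is the effective number of rows at frequency $t$. For smoothness $s$, put
$$
\rho_d=\sum_{m=1}^\infty\frac{m^{2d-2}}{N(m)+m^{2s+1}},\qquad d=0,1. \tag{2}
$$

The estimator is built on the following reduction.

**Lemma 1.** *In model (1), fix an integer $k\ge1$. The rows with $h_i\ge3k$ can be partitioned into three classes, some possibly empty, with the following property. For each class $I$, there are statistics*
$$
z_{i\ell}=\nu+\alpha_i+b_{c(i,\ell)}+u_{i\ell},\qquad i\in I,\quad \ell=1,\ldots,k, \tag{3}
$$
*such that:*

1. *$\nu$ is a constant, and the families $(\alpha_i)_{i\in I}$, $(b_c)$ and $(u_{i\ell})$ are mutually independent. Each is independent and identically distributed with mean zero, $\operatorname{Var}(b_c)\le1$ and $\operatorname{Var}(u_{i\ell})\le2$.*
2. *The labels $c(i,\ell)$ are distinct within each row, and each label occurs at most $3k$ times.*

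*In one class the $z_{i\ell}$ are observations and the labels are their columns. In the other two, they are differences of two observations in the same column. The choice of cells depends only on $\mathcal C$ and $k$.*

Take $k\ge3$ and a nonempty class $I$ of size $n$. Read $\ell$ modulo $k$ and, for $|w|\le1/3$, set
$$
\begin{aligned}
\hat A_I(w)&=\max\Big[\tfrac12,\ \frac1{nk}\sum_{i,\ell}\cos\{w(z_{i\ell}-z_{i,\ell+1})\}\Big],\\
\hat Q_I(w)&=\frac1{nk}\sum_{i,\ell}(z_{i\ell}-z_{i,\ell+2})\big\{e^{\mathrm iw(z_{i\ell}-z_{i,\ell+1})}-1\big\}.
\end{aligned}
$$
Let $\hat\lambda_I(w)$ be the point nearest to $\mathrm i\hat Q_I(w)/\hat A_I(w)$ in the complex disc of radius $4|w|$ about zero. This estimates the logarithmic derivative of the characteristic function of the noise in (3), by a version of the identity of Kotlarski (1967). Put $\hat\Psi_I(t)=k\int_0^{t/k}\hat\lambda_I(w)\,dw$ and
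$$
\hat\varphi_k(t)=\frac1{G(3k)}\sum_I e^{-\hat\Psi_I(t)}\sum_{i\in I}e^{\mathrm it(\bar z_{i.}-\bar z_I)},\qquad |t|\le k/3,
$$
where $\bar z_{i.}$ is the row mean and $\bar z_I$ is the class mean.

We use different values of $k$ at different frequencies. Let $\mathcal B_1=[-1,1]$ and $\mathcal B_\tau=\{t:\tau/2<|t|\le\tau\}$ for $\tau=2,4,8,\ldots$. Let $k_\tau$ be an integer attaining
$$
W_\tau=\max_{k\ge3\tau}G(3k)\exp(-8\tau^2/k).
$$
On $\mathcal B_1$, set $\hat\varphi=\hat\varphi_{k_1}$ if $W_1\ge1$, and $\hat\varphi=1$ otherwise. On $\mathcal B_\tau$ with $\tau\ge2$, set $\hat\varphi=\hat\varphi_{k_\tau}$ if $W_\tau\ge\tau^2$ and at least one of
$$
W_\tau\ge e^\tau,\qquad \int_{\mathcal B_\tau}|\hat\varphi_{k_\tau}(t)|^2dt\ge144\,\tau/W_\tau \tag{4}
$$
holds, and set $\hat\varphi=0$ otherwise. This is a block thresholding rule in the sense of Hall, Kerkyacharian and Picard (1998). Our estimator is
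$$
\hat F(x)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\{e^{-\mathrm itx}\hat\varphi(t)\}}t\,dt,
$$
and its derivative $\hat F^{(1)}$ estimates $f$. If a monotone estimate is wanted, $L^2$ projection onto the distribution functions cannot increase the distance to $F$.

## 3 The two-way crossed design

We study $\hat F$ under the following condition.

**Condition A**

1. Model (1) holds for a nonrandom set of cells $\mathcal C$.
2. The $\alpha_i$, $\beta_j$ and $e_{ij}$ are mutually independent, identically distributed within each family, and have mean zero and variance at most one.
3. $\int|t|^{2s}|\varphi(t)|^2dt\le L$, where $s\ge1/2$ and $L<\infty$.

Let $\mathcal P(s,L)$ be the set of intercepts and distributions satisfying Condition A. The column effects and errors may be skewed or discrete, and their characteristic functions may vanish.

**Theorem 1.** *For each $s\ge1/2$ there is an $L_0(s)$ such that the following holds for all $L\ge L_0(s)$. There are constants $0<c<C<\infty$, depending only on $s$ and $L$, such that for every design and for $d=0,1$,*
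$$
c\rho_d\le\inf_{\tilde F}\sup_{\mathcal P(s,L)}\operatorname E\|\tilde F^{(d)}-F^{(d)}\|^2\le\sup_{\mathcal P(s,L)}\operatorname E\|\hat F^{(d)}-F^{(d)}\|^2\le C\rho_d .
$$
*The upper bound holds for all $L$. The lower bound holds even for estimators that are given $\mu$, all the $\beta_j$ and the error distribution.*

The theorem is nonasymptotic and loses no logarithmic factors. It leads to a characterisation of the designs in which $F$ can be learned at all.

**Corollary 2.** *Consider a sequence of designs. If $G(k)\to\infty$ for every fixed $k$, then $\operatorname E\|\hat F-F\|^2\to0$ uniformly under Conditions A1 and A2, with no smoothness assumption. Otherwise, no estimator is uniformly consistent in this sense, even over $\mathcal P(s,L)$ with $L\ge L_0(s)$.*

Thus the number of well-observed rows must diverge, but their proportion may tend to zero. We next evaluate the rate in a balanced and in a very unbalanced case.

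**Corollary 3.** *Let $s\ge1/2$ and $g\ge2$.*

*(a) In a complete $g\times h$ table,*
$$
\rho_0\asymp g^{-1}+\big[h\min\{h,\log(eg)\}\big]^{-(s+1)}.
$$

*(b) If $h_i=\lceil(g/i)^{1/a}\rceil$ for some $a>0$, then for any placement of the cells,*
$$
\rho_0\asymp\begin{cases}g^{-1},&a<1/2,\\ g^{-1}\log g,&a=1/2,\\ g^{-(2s+2)/(2s+2a+1)},&a>1/2.\end{cases}
$$
*The implied constants depend only on $s$ and $a$.*

When $a>1$ in (b), the average row count is bounded and the rate is still polynomial. The two regimes in the second term of (a) parallel those for binomial mixtures found by Tian, Kong and Valiant (2017) and Vinayak et al. (2019).

**Remark 1.** The empirical distribution of the BLUPs can be far from optimal. Suppose all the random terms are standard normal and the variances are known. The BLUP of $\alpha_i$ is $N(0,1-v_i)$, where $v_i$ is its mean squared error. We have $v_i\ge(1+h_i)^{-1}$, since this is the conditional variance of $\alpha_i$ given the data, $\mu$ and the $\beta_j$. For $1\le x\le2$, the distribution function of the BLUP exceeds $\Phi(x)$ by at least $cv_i$. By Jensen's inequality, the risk of the empirical distribution function of the BLUPs is at least
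$$
c\Big\{\frac1g\sum_{i=1}^g\frac1{1+h_i}\Big\}^2 .
$$
In a complete table this is $O(g^{-1})$ only if $h\gtrsim g^{1/2}$. In every design of Corollary 3(b), it is bounded away from zero.

**Remark 2.** The indicator in $N(t)$ comes from error distributions whose characteristic functions have compact support. For normal errors, our proof gives the lower bound with the indicator deleted. In complete tables with $h\ge\log g$, this has the same order as $\rho_0$.

For inference, we want to know when the estimator can be treated as though the random effects had been observed. Let $F^\circ$ be the empirical distribution function of $\alpha_1-\bar\alpha,\ldots,\alpha_g-\bar\alpha$. Since $N(m)\le g$, we always have $\liminf g\rho_0\ge\sum m^{-2}=\pi^2/6$ as $g\to\infty$. Attaining this value is sufficient.

**Theorem 4.** *Suppose Condition A holds with fixed distributions that have finite fourth moments. Consider a sequence of designs with $g\to\infty$ and $g\rho_0\to\pi^2/6$. Then*
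$$
g\operatorname E\|\hat F-F^\circ\|^2\to0 .
$$
*Moreover, $g^{1/2}(\hat F-F)$ converges in distribution in $L^2(\mathbb R)$ to the centred Gaussian process with the covariance of $x\mapsto I(\alpha_1\le x)+f(x)\alpha_1$. For complete tables, $g\rho_0\to\pi^2/6$ if and only if $h\log g/g^{1/(s+1)}\to\infty$.*

The limit is the classical one for an empirical process with estimated mean (Durbin, 1973). It does not involve the design, or the distributions of the column effects and errors. In particular, under a simple hypothesis on $F$, the statistic $g\|\hat F-F\|^2$ has the same limit as its counterpart computed from the centred true effects.

## 4 The replicated two-way crossed design

Suppose now that cell $(i,j)\in\mathcal C$ contains $m_{ij}\ge1$ observations, with
$$
y_{ijk}=\mu+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\qquad k=1,\ldots,m_{ij}. \tag{5}
$$
We still write $h_i$ for the number of nonempty cells in row $i$.

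**Condition B**

1. Model (5) holds with nonrandom $\mathcal C$ and $m_{ij}$.
2. The four families of random terms are mutually independent, and each is independent and identically distributed with mean zero. The variances of $\alpha_i$, $\beta_j$ and $\gamma_{ij}+e_{ijk}$ are at most one.
3. Condition A3 holds.

**Corollary 5.** *Theorems 1 and 4 hold with Condition B in place of Condition A, with $\hat F$ computed from the first observation in each cell. The constants do not depend on the $m_{ij}$.*

When an interaction is allowed, therefore, no amount of replication within cells improves the minimax rate.

## 5 Covariates

We return to one observation per cell, and replace $\mu$ in (1) by
$$
\mu+\mathbf x_i^{(a)T}\boldsymbol\xi_1+\mathbf x_j^{(b)T}\boldsymbol\xi_2+\mathbf x_{ij}^{(w)T}\boldsymbol\xi_3 .
$$

**Condition C**

1. Condition A holds with this regression function along a sequence of designs. The covariates are nonrandom, uniformly bounded and of fixed total dimension $p$.
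2. There are estimators with $\hat{\boldsymbol\xi}_1-\boldsymbol\xi_1=O_p(g^{-1/2})$, $\hat{\boldsymbol\xi}_2-\boldsymbol\xi_2=O_p(h^{-1/2})$ and $\hat{\boldsymbol\xi}_3-\boldsymbol\xi_3=O_p(g^{-1/2})$.

The slope estimators may be computed from the same data. In complete tables, maximum likelihood and REML estimators satisfy C2 under Condition A of Lyu, Sisson and Welsh (2025); see their Theorem 1, which builds on Lyu, Sisson and Welsh (2024). For other designs, C2 is an assumption.

Let $\hat F_s$ be computed like $\hat F$ from the responses minus the fitted covariate terms, except that a band $\tau\ge2$ is retained exactly when $W_\tau\ge\tau^{2s+1}$. This version requires $s$ to be known.

**Theorem 6.** *Under Condition C, $\|\hat F_s^{(d)}-F^{(d)}\|^2=O_p(\rho_d)$ for $d=0,1$.*

The error in the column slopes can be much larger than $\rho_0^{1/2}$. It does no harm because column covariates cancel in the differences, and the undifferenced class has at most $3h$ rows.

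## 6 Conclusion

For two crossed factors and smoothness $s\ge1/2$, the row counts determine how well the distribution of the row effects can be estimated, whatever the placement of the cells. Consistent estimation of this distribution requires much less than consistent prediction of the individual effects. With enough observations in the rows, the estimator behaves to first order like the empirical distribution of the centred effects themselves.

Our results require the design to be unrelated to the random terms. This is essential in unbalanced tables, where a few well-observed rows represent the population at high frequencies. We have not determined the rate for $s<1/2$, for three or more crossed factors, or for the error distribution. The numerical constants in the estimator were chosen to simplify the proofs, and we have not studied its finite-sample performance.

## Supplementary Material: Proofs

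Throughout, $c$ and $C$ are positive constants that do not depend on the design. We write $\|X\|_2=(\operatorname E|X|^2)^{1/2}$.

### S.1 Proof of Lemma 1

Retain exactly $3k$ cells in each row with $h_i\ge3k$, and discard all other cells. Choose a maximal collection of disjoint pairs of retained cells, subject to two rules: the cells of a pair lie in the same column, and no two pairs involve the same two rows. Join two rows by an edge if they share a pair. This gives a simple graph with degrees at most $3k$.

Every column has at most $3k$ unpaired cells. Indeed, suppose $(i,j)$ is unpaired. By maximality, any other unpaired cell in column $j$ belongs to a neighbour of $i$, and $i$ has at most $3k-1$ neighbours.

Colour the rows with two colours so that no single change of colour increases the number of edges joining different colours. Each row then has at least half of its neighbours in the opposite colour.

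Let $I_0$ consist of the rows with at least $k$ unpaired cells. For $i\in I_0$, take $k$ such observations as the $z_{i\ell}$. Then (3) holds with $\nu=\mu$, $b_j=\beta_j$ and $u_{i\ell}=e_{ij}$, and each column occurs at most $3k$ times.

Every other row has degree greater than $2k$, and so has at least $k$ neighbours of the opposite colour. Divide these rows by colour into $I_1$ and $I_2$. For such a row $i$, choose $k$ neighbours $i'$ of the opposite colour and use the corresponding differences
$$
y_{ij}-y_{i'j}=\alpha_i-\alpha_{i'}+(e_{ij}-e_{i'j}).
$$
This is (3) with $\nu=0$, label $i'$, $b_{i'}=-\alpha_{i'}$ and $u_{i\ell}=e_{ij}-e_{i'j}$. The rows $i'$ lie outside the class of $i$, and the pairs used within a class are disjoint. This gives the required independence. The labels in a row are distinct because the graph is simple, and each label occurs at most $3k$ times by the degree bound. ∎

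### S.2 Estimation at a single frequency

Fix $k\ge3$ with $G=G(3k)\ge1$, and fix $|t|\le k/3$. For a nonempty class $I$ of size $n$, write
$$
\varepsilon_{i\ell}=b_{c(i,\ell)}+u_{i\ell},\qquad \eta_i=\frac1k\sum_\ell\varepsilon_{i\ell},\qquad \delta=\bar z_I-\nu=\bar\alpha_I+\bar\eta_I .
$$
Define
$$
S_I=\frac1n\sum_{i\in I}e^{\mathrm it\eta_i},\qquad Z_I=\frac1n\sum_{i\in I}e^{\mathrm it\eta_i}\{e^{\mathrm it\alpha_i}-\varphi(t)\},\qquad V_I=e^{-\hat\Psi_I(t)-\mathrm it\delta}.
$$
Then $\hat\varphi_k=\sum_I(|I|/G)\hat\varphi_I$, where $\hat\varphi_I=V_I(\varphi S_I+Z_I)$. Equivalently,
$$
\hat\varphi_k=\varphi M+\sum_IV_IZ_I^*,\qquad M=\sum_I\frac{|I|}GV_IS_I,\qquad Z_I^*=\frac{|I|}GZ_I. \tag{S1}
$$

**Lemma 2.** *Under Conditions A1 and A2, $|V_I|\le e^{2t^2/k}$, $\operatorname E|M-1|^2\le Ct^2e^{8t^2/k}/G$, and*
$$
\operatorname E|\hat\varphi_k(t)-\varphi(t)|^2\le\frac{Ce^{8t^2/k}}G\big\{\min(1,t^2)+t^2|\varphi(t)|^2\big\}. \tag{S2}
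$$

*Proof.* Within a row, the $\varepsilon_{i\ell}$ are independent and identically distributed with mean zero and variance at most $3$. Let $\chi$ be their characteristic function. For $|w|\le1/3$, we have $|\chi(w)|\ge5/6$ and $|\chi'(w)|\le3|w|$. Hence $\lambda=\chi'/\chi$ satisfies $|\lambda(w)|\le4|w|$. Put $\Psi(t)=k\int_0^{t/k}\lambda(w)\,dw$. Then
$$
\operatorname ES_I=\chi(t/k)^k=e^{\Psi(t)},\qquad |\Psi(t)|\le2t^2/k,\qquad |\hat\Psi_I(t)|\le2t^2/k,
$$
which gives the bound on $V_I$.

The summands in $\hat A_I$ and $\hat Q_I$ depend only on the $\varepsilon_{i\ell}$. Their means are $A=|\chi(w)|^2>1/2$ and $Q=-\mathrm i\chi'(w)\chi(-w)$, so $\lambda=\mathrm iQ/A$. Since $\lambda$ lies in the disc used to define $\hat\lambda_I$,
$$
|\hat\lambda_I-\lambda|\le2|\hat Q_I-Q|+8|w|\,|\hat A_I-A|. \tag{S3}
$$
Two summands are independent unless they share a label. Each summand involves three labels, each label occurs at most $3k$ times, and each occurrence enters at most three summands. A summand is therefore dependent on at most $27k$ of the $nk$ summands. The summands have bounded second moments, so both averages have variance at most $C/n$. By (S3) and Minkowski's inequality,
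$$
\|\hat\Psi_I(t)-\Psi(t)\|_2\le C|t|n^{-1/2}.
$$

If label $c$ occurs $n_c$ times, then
$$
\sum_cn_c^2\le3k\sum_cn_c=3nk^2. \tag{S4}
$$
It follows that $\operatorname E\bar\eta_I^2\le4/n$ and $\operatorname E\delta^2\le5/n$. Changing $b_c$ by $x$ changes $S_I$ by at most $|tx|n_c/(nk)$. Changing one $u_{i\ell}$ by $x$ changes it by at most $|tx|/(nk)$. The Efron–Stein inequality and (S4) give $\operatorname E|S_I-e^\Psi|^2\le4t^2/n$. Now
$$
|V_IS_I-1|\le e^{2t^2/k}|S_I-e^\Psi|+e^{4t^2/k}|\hat\Psi_I-\Psi|+|t\delta|,
$$
so $\|V_IS_I-1\|_2\le C|t|e^{4t^2/k}n^{-1/2}$.

Given the $\eta_i$, the summands of $Z_I$ are independent and centred. Thus
$$
\operatorname E|Z_I|^2=\{1-|\varphi(t)|^2\}/n\le\min(1,t^2)/n .
$$
Finally, $\sum_I(|I|/G)|I|^{-1/2}\le(3/G)^{1/2}$. The bounds on $M$ and $\hat\varphi_k$ follow from (S1) and the triangle inequality, without any independence between classes. ∎

**Lemma 3.** *For $\tau=1,2,4,\ldots$, we have $W_\tau\ge cN(9\tau)$.*

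*Proof.* Rows with $h_i\ge9\tau^2$ contribute at most $G(9\tau^2)\le e^{8/3}W_\tau$ to $N(9\tau)$. Every other contributing row has $3k\le h_i<6k$ for some $k\in\{3\tau,6\tau,12\tau,\ldots,3\tau^2/2\}$. For each such $k$, these rows contribute at most
$$
G(3k)\exp\{-81\tau^2/(6k)\}\le W_\tau\exp(-5\tau^2/k).
$$
The numbers $\tau^2/k$ are distinct terms of the sequence $(2/3)2^j$, $j\ge0$, so the sum over $k$ is at most $CW_\tau$. ∎

### S.3 Proof of the upper bound in Theorem 1

Parseval's identity gives $2\pi\|\hat F^{(d)}-F^{(d)}\|^2=\int|t|^{2d-2}|\hat\varphi-\varphi|^2dt$. We show that
$$
\operatorname E\int_{\mathcal B_\tau}|t|^{2d-2}|\hat\varphi-\varphi|^2dt\le\frac{C\tau^{2d-1}}{W_\tau+\tau^{2s+1}}. \tag{S5}
$$
This suffices, because Lemma 3 and the monotonicity of $N$ give
$$
\frac{\tau^{2d-1}}{W_\tau+\tau^{2s+1}}\le C\sum_{9\tau\le m<18\tau}\frac{m^{2d-2}}{N(m)+m^{2s+1}}, \tag{S6}
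$$
and these ranges of $m$ are disjoint.

For $\tau=1$, (S5) follows from (S2) if $W_1\ge1$, and from $|1-\varphi(t)|\le|t|$ otherwise. Let $\tau\ge2$, write $k=k_\tau$, $W=W_\tau$ and $G=G(3k)$, and let $\|\cdot\|_\tau$ be the norm of $L^2(\mathcal B_\tau)$. On this band $|t|^{2d-2}\le4\tau^{2d-2}$, and Condition A3 gives $\|\varphi\|_\tau^2\le C\tau^{-2s}$. There are three cases.

*Case 1: $W<\tau^2$.* The band is discarded, so $\|\hat\varphi-\varphi\|_\tau^2\le C\tau^{-2s}$. This gives (S5), because $W<\tau^{2s+1}$.

*Case 2: $W\ge\min(e^\tau,\tau^{2s+1})$.* Here $W\ge\tau^2$ and $W\ge c\tau^{2s+1}$. By (S2) and $s\ge1/2$,
$$
\operatorname E\|\hat\varphi_k-\varphi\|_\tau^2\le C(\tau+\tau^{2-2s})/W\le C\tau/W .
$$
If the band is discarded, then $\|\varphi\|_\tau^2\le2\|\hat\varphi_k-\varphi\|_\tau^2+288\tau/W$. Hence $\operatorname E\|\hat\varphi-\varphi\|_\tau^2\le C\tau/W$, which gives (S5).

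*Case 3: $\tau^2\le W<\min(e^\tau,\tau^{2s+1})$.* It is enough to prove $\operatorname E\|\hat\varphi\|_\tau^2\le C\tau^{-2s}$. By (S1),
$$
\|\hat\varphi_k\|_\tau\le2\max\big\{\|\varphi M\|_\tau,\ 3e^{2\tau^2/k}\max_I\|Z_I^*\|_\tau\big\}.
$$
If the second term is the larger and the band is retained, then (4) implies $\max_I\|Z_I^*\|_\tau^2\ge4\tau/G$. Therefore
$$
\|\hat\varphi\|_\tau^2\le4\|\varphi M\|_\tau^2+36e^{4\tau^2/k}\sum_I\|Z_I^*\|_\tau^2\,I\big(\|Z_I^*\|_\tau^2\ge4\tau/G\big). \tag{S7}
$$
Since $W\ge\tau^2$, Lemma 2 gives $\operatorname E|M|^2\le C$. The first term thus has expectation at most $C\tau^{-2s}$.

For the second term, we use the following consequence of Klein and Rio (2005, Theorem 1.1). Let $Z=\sum X_i$ be a sum of independent centred elements of a separable Hilbert space, with $\|X_i\|\le b$ and $\sum_i\operatorname E|\langle X_i,a\rangle|^2\le\sigma^2$ for every unit vector $a$. Then
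$$
P(\|Z\|\ge\operatorname E\|Z\|+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4b\operatorname E\|Z\|+3bx}\Big).
$$
Apply this to $Z_I^*$, conditionally on $(\eta_i)_{i\in I}$. We may take $b=2\tau^{1/2}/G$, and the conditional mean of $\|Z_I^*\|_\tau$ is at most $(\tau/G)^{1/2}$. For a unit vector $a$, the sum of the variances is at most
$$
\frac1G\iint|a(t)|\,|a(t')|\,|\varphi(t-t')|\,dt\,dt'\le\frac1G\int_{-2\tau}^{2\tau}|\varphi|\le\frac{C\tau^{1/2}}G,
$$
because $\int|\varphi|^2\le2+L$. Since $G\ge W\ge\tau^2$, we obtain
$$
P\big\{\|Z_I^*\|_\tau\ge(1+y)(\tau/G)^{1/2}\big\}\le\exp(-cy\tau^{1/2}),\qquad y\ge1 .
$$
Integrating this bound shows that the second term of (S7) has expectation at most $C\tau e^{-c\tau^{1/2}}/W\le C\tau^{-2s}$. ∎

### S.4 Proof of the lower bound in Theorem 1

*The error density.* Let $q$ be the probability density proportional to $\{(x-\sin x)/x^3\}^2$, rescaled to have variance $1/2$. It is even and extends to an entire function, and $q(x)\asymp(1+x^2)^{-2}$ on the real line. Since $|(z-\sin z)/z^3|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$, there is a $C_0\ge1$ such that
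$$
|q(x+\mathrm iv)|\le C_0e^{C_0|v|}q(x),\qquad x,v\in\mathbb R. \tag{S8}
$$
Shifting the contour of integration shows that its characteristic function $\varphi_q$ vanishes outside $[-C_0,C_0]$. The function
$$
J(v)=\int\frac{q(x+\mathrm iv)\,q(x-\mathrm iv)}{q(x)}\,dx=\int\frac{|q(x+\mathrm iv)|^2}{q(x)}\,dx
$$
is analytic and even, with $J(0)=1$. Using this for $v\le1$ and (S8) for $v\ge1$, we can find $C_1\ge C_0$ such that
$$
J(v)\le\exp\{C_1\min(v^2,v)\},\qquad v\ge0. \tag{S9}
$$
Give the errors density $q$, and reveal $\mu$ and the $\beta_j$. After these are subtracted, the rows are independent.

*The hypotheses.* Let $m_0$ be the smallest positive integer with $N(m_0)\le m_0^{2s+1}$. For $1\le m\le2m_0$, put
$$
\omega_m=3C_1m,\qquad a_m=\tfrac14\{N(m)+m_0^{2s+1}\}^{-1/2}.
$$
For $\theta\in\{-1,1\}^{2m_0}$, define
$$
f_\theta(x)=q(x)\Big\{1+\sum_m\theta_ma_m\cos(\omega_mx)\Big\}.
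$$
Since $s\ge1/2$, we have $\sum a_m\le1/2$, and so $q/2\le f_\theta\le3q/2$. The Fourier transform of $f_\theta$ is
$$
\varphi_q(t)+\tfrac12\sum_m\theta_ma_m\{\varphi_q(t-\omega_m)+\varphi_q(t+\omega_m)\},
$$
and the terms have disjoint supports. It agrees with $\varphi_q$ near zero, so $f_\theta$ is a density with mean zero and variance $1/2$. The integral in Condition A3 is at most $C(1+\sum m^{2s}a_m^2)$, which is bounded by a constant $L_0(s)$. By Parseval's identity, the functions multiplying $\theta_ma_m$ in $F_\theta^{(d)}$ are orthogonal, with squared norms at least $cm^{2d-2}$.

*The information in a row.* Consider a row with $r=h_i$ observations $\mathbf y$, and define
$$
p_0(\mathbf y)=\int q(x)\prod_{j=1}^rq(y_j-x)\,dx,\qquad D_m(\mathbf y)=\int e^{\mathrm i\omega_mx}q(x)\prod_{j=1}^rq(y_j-x)\,dx .
$$
Shift $x$ to $x+\mathrm iv$, with $v\ge0$, in the second integral; this is justified by (S8). The Cauchy–Schwarz inequality gives
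$$
|D_m(\mathbf y)|^2\le e^{-2\omega_mv}p_0(\mathbf y)\int\frac{|q(x+\mathrm iv)|^2}{q(x)}\prod_{j=1}^r\frac{|q(y_j-x-\mathrm iv)|^2}{q(y_j-x)}\,dx .
$$
Hence $\int|D_m|^2/p_0\le e^{-2\omega_mv}J(v)^{r+1}$. If $r<m$, then $C_1(r+1)<2\omega_m$, and by (S9) this bound tends to zero as $v\to\infty$. For any $r$, the choice $v=\omega_m/\{C_1(r+1)\}$ gives the bound $\exp[-\omega_m^2/\{C_1(r+1)\}]\le e^{-m^2/r}$. Therefore
$$
\int|D_m|^2/p_0\le I(h_i\ge m)\,e^{-m^2/h_i}. \tag{S10}
$$

*Completion of the proof.* Suppose $\theta$ and $\theta'$ differ only in coordinate $m$. The two densities of a row differ by $\pm2a_m\operatorname{Re}D_m$, and both are at least $p_0/2$. Bound the Kullback–Leibler divergence of each row by its $\chi^2$ divergence, and sum (S10) over the rows. The total divergence is at most $8a_m^2N(m)\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now bounds the minimax risk below by
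$$
c\sum_{m=1}^{2m_0}\frac{m^{2d-2}}{N(m)+m_0^{2s+1}} .
$$
For $m<m_0$, we have $N(m)\ge N(m_0-1)>(m_0/2)^{2s+1}$, so these terms are at least a constant times the corresponding terms of $\rho_d$. The terms with $m_0\le m\le2m_0$ sum to at least $cm_0^{2d-2-2s}$. This is at least a constant times $\sum_{m\ge m_0}m^{2d-3-2s}$, which bounds the rest of $\rho_d$. ∎

For Remark 2, replace the factors $q(y_j-x)$ by standard normal densities. For these, $J(v)=e^{v^2}$, so (S10) holds without the indicator. The rest of the argument is unchanged.

### S.5 Proofs of Corollaries 2, 3 and 5

*Corollary 2.* Take $d=0$ and $\tau\ge2$. If $W_\tau\ge\tau^2$, then (S2) gives
$$
\operatorname E\int_{\mathcal B_\tau}t^{-2}|\hat\varphi_{k_\tau}-\varphi|^2dt\le C\tau/W_\tau\le C/\tau .
$$
Also $\int_{\mathcal B_\tau}t^{-2}|\varphi|^2dt\le C/\tau$. Each band therefore contributes at most $C/\tau$ to the risk, without Condition A3. If $G(k)\to\infty$ for all $k$, then $W_\tau\to\infty$ for each fixed $\tau\ge1$. That band is eventually always retained, and its risk tends to zero uniformly. Dominated convergence proves the first claim. Otherwise, $N(k)\le G(k)$ is bounded along a subsequence for some $k$. Along that subsequence $\rho_0$ is bounded away from zero, and Theorem 1 applies. ∎

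*Corollary 3.* (a) Put $\Lambda=\log(eg)$ and $H=\{h\min(h,\Lambda)\}^{1/2}$. For $m>H$, we have $N(m)\le1$. These terms and the term $m=1$ give the lower bound.

For the upper bound, let $\kappa=1/(4s+5)$. The terms with $m>\kappa^{1/2}H$ sum to at most $CH^{-2s-2}$. For the other terms $N(m)=ge^{-m^2/h}$, and splitting at $m=h^{1/2}$ bounds their sum by $C(g^{-1}+g^{\kappa-1}h^{-1/2})$. If $h\ge g^{2\kappa}$, this is at most $C/g$. Otherwise, $H^{2s+2}\le h^{2s+2}\le g^{1-\kappa}$, so $g^{\kappa-1}\le H^{-2s-2}$.

(b) We have $N(m)\ge e^{-1}G(m^2)\ge e^{-1}\lfloor gm^{-2a}\rfloor$. Since $h_i\le2(g/i)^{1/a}$,
$$
N(m)\le g\int_0^\infty\exp(-m^2x^{1/a}/2)\,dx=Cgm^{-2a}.
$$
Thus $\rho_0\asymp\sum_m(gm^{2-2a}+m^{2s+3})^{-1}$. Splitting this sum at $m=g^{1/(2s+2a+1)}$ gives the three cases. ∎

*Corollary 5.* The first observations in the cells follow model (1) with errors $\gamma_{ij}+e_{ij1}$. This gives the upper bound and Theorem 4. For the lower bound, give $\gamma_{ij}$ the density $q$, and give $e_{ijk}$ any fixed centred distribution with variance at most $1/2$. The data can then be generated from those of Section S.4 by adding independent noise of known distribution, which cannot reduce the minimax risk. ∎

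### S.6 Proof of Theorem 4

For each $m$, the $m$th term of $g\rho_0$ has lower limit at least $m^{-2}$. Since $g\rho_0\to\sum m^{-2}$, it follows that
$$
\frac{N(m)}g\to1\ \text{ for each }m,\qquad \limsup\sum_{m>K}\frac{g\,m^{-2}}{N(m)+m^{2s+1}}\le\frac1K\ \text{ for each integer }K\ge1. \tag{S11}
$$
In particular, $G(k)/g\to1$ for every $k$. For fixed $\tau$, we therefore have $W_\tau/g\to1$, which forces $k_\tau\to\infty$ and $G(3k_\tau)/g\to1$. Each fixed band is eventually always retained.

Let $\varphi^\circ$ be the characteristic function of $F^\circ$, and define
$$
U_i(t)=e^{\mathrm it\alpha_i}-\varphi(t)-\mathrm it\varphi(t)\alpha_i,\qquad \bar U=\frac1g\sum_{i=1}^gU_i .
$$
We show that
$$
g\operatorname E\int t^{-2}|\hat\varphi-\varphi-\bar U|^2dt\to0, \tag{S12}
$$
and that the same holds with $\varphi^\circ$ in place of $\hat\varphi$.

*High frequencies.* Let $K$ be a power of two. By (S5), (S6) and (S11),
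$$
\limsup g\operatorname E\int_{|t|>K}t^{-2}|\hat\varphi-\varphi|^2dt\le C/K .
$$
Both $g\operatorname E|\bar U|^2$ and $g\operatorname E|\varphi^\circ-\varphi|^2$ are at most $2+2t^2|\varphi|^2$. As $\varphi\in L^2$, the range $|t|>K$ makes an arbitrarily small contribution for large $K$.

*Bounded frequencies.* Fix $K$, a band with $\tau\le K$, and a class $I$ of size $n$ at level $k=k_\tau$. Constants may now depend on $K$ and the fourth moments. Call a term negligible if its second moment is at most $Ct^2(k^{-1}+n^{-1})/n$. We make three approximations.

First, the summands of $\hat Q_I(w)$ now have second moments at most $Cw^2$. Hence (S3) gives $\|\hat\Psi_I-\Psi\|_2\le Ct^2/(kn^{1/2})$. Since $|\varphi S_I+Z_I|\le1$, replacing $\hat\Psi_I$ by $\Psi$ in $\hat\varphi_I$ causes a negligible error.

Second, let $Z_I^\circ=n^{-1}\sum_{i\in I}(e^{\mathrm it\alpha_i}-\varphi)$. Conditioning on the $\eta_i$ gives $\operatorname E|Z_I-Z_I^\circ|^2\le3t^2/(kn)$. Also $|e^{-\Psi}-1|\le Ct^2/k$. Thus $e^{-\Psi}Z_I-Z_I^\circ$ is negligible.

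Third, $S_I-e^\Psi-\mathrm it\bar\eta_I$ is the centred average of $\zeta(\eta_i)$, where $\zeta(x)=e^{\mathrm itx}-\mathrm itx$. We have
$$
|\zeta(x)-\zeta(x')|\le t^2(|x|+|x'|)|x-x'|,\qquad \operatorname E\eta_i^4\le C/k^2 .
$$
By Hölder's inequality, resampling $b_c$ changes the average by at most $Ct^2k^{-1/2}n_c/(nk)$ in $\|\cdot\|_2$. The same bound with $n_c=1$ holds for resampling one $u_{i\ell}$. The Efron–Stein inequality and (S4) bound the variance by $Ct^4/(kn)$. Thus $e^{-\Psi}S_I-1-\mathrm it\bar\eta_I$ is negligible.

Up to a negligible term, therefore,
$$
\hat\varphi_I=e^{-\mathrm it\delta}(\varphi+Z_I^\circ+\mathrm it\varphi\bar\eta_I).
$$
Each of $\delta$, $\bar\eta_I$ and $Z_I^\circ$ is a weighted sum of independent centred variables whose squared weights sum to $O(1/n)$. Each therefore has fourth moment $O(n^{-2})$. Expand the exponential and use $\delta=\bar\alpha_I+\bar\eta_I$. The terms in $\bar\eta_I$ cancel, leaving
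$$
\hat\varphi_I=\varphi+\frac1n\sum_{i\in I}U_i
$$
up to a negligible term.

On combining the classes, the remainder has $\|\cdot\|_2$ norm at most $C|t|\{(kG)^{-1/2}+G^{-1}\}=|t|\,o(g^{-1/2})$. The average of $U_i$ over the $G$ rows used differs from $\bar U$ by a term with second moment
$$
(G^{-1}-g^{-1})\operatorname E|U_1|^2=t^2o(g^{-1}).
$$
This proves (S12). The same expansion, with all $g$ rows and no noise, applies to $\varphi^\circ$. Parseval's identity gives $g\operatorname E\|\hat F-F^\circ\|^2\to0$.

Now $U_i(t)/(-\mathrm it)$ is the Fourier transform of $I(\alpha_i\le x)-F(x)+f(x)\alpha_i$. These are independent, identically distributed, centred elements of $L^2(\mathbb R)$ with finite second moment. The central limit theorem in Hilbert space gives the stated limit.

*Complete tables.* Suppose $h\log g/g^{1/(s+1)}\to\infty$. Then $N(m)/g\to1$ for each $m$. For fixed $B$, put $m_1=Bg^{1/(2s+2)}$. Eventually $m_1\le h$, and $m_1^2/h=o(\log g)$. The terms of $g\rho_0$ with $m>K$ sum to at most
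$$
\sum_{K<m\le m_1}\frac{e^{m^2/h}}{m^2}+CB^{-2s-2}\le\frac eK+g^{o(1)}h^{-1/2}+CB^{-2s-2}.
$$
Letting $g$, and then $K$ and $B$, tend to infinity gives $g\rho_0\to\pi^2/6$.

Conversely, suppose $h\log g=O(g^{1/(s+1)})$ along a subsequence. For $m\ge(h\log g)^{1/2}$, we have $N(m)\le1$. These terms of $g\rho_0$ sum to at least a positive constant, although their indices tend to infinity. This contradicts (S11). ∎

### S.7 Proof of Theorem 6

Fix a retained band, and a class $I$ of size $n$ at level $k=k_\tau$. Put $\theta_I=g^{-1/2}+h^{-1/2}$ for the undifferenced class and $\theta_I=g^{-1/2}$ for the other classes. Column covariates cancel in the differences. Using estimated slopes therefore changes $z_{i\ell}$ by $\theta_I\mathbf x_{i\ell}^T\Delta$, where $\mathbf x_{i\ell}$ is nonrandom with entries in $[-1,1]$. By C2, there is an event of probability arbitrarily close to one on which the entries of $\Delta$ are bounded by a constant $D$, simultaneously for all levels and classes. Suprema below are over such $\Delta$, and constants may depend on $D$ and $p$.

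The undifferenced class has $nk$ cells with at most $3k$ in each column, so $n\le3h$. We also have $n\le g$, $3k\le h$ and $t^2\le W_\tau\le g$. Hence, in every class,
$$
\theta_I\le Cn^{-1/2},\qquad |t|\theta_I\le1+|t|k^{-1/2}. \tag{S13}
$$

The perturbation changes $\delta$ and $\hat A_I$ by at most $C\theta_I$. It changes $\hat Q_I$ by at most
$$
C\theta_I\Big\{1+\frac1{nk}\sum_{i,\ell}|\varepsilon_{i\ell}-\varepsilon_{i,\ell+2}|\Big\}.
$$
By (S3) and (S13), the bounds on $\delta$ and $\hat\Psi_I-\Psi$ in Section S.2 remain true with a supremum inside the expectation.

It remains to consider
$$
Y(\Delta)=\frac1n\sum_{i\in I}\exp\{\mathrm it(\alpha_i+\eta_i+\theta_I\bar{\mathbf x}_{i.}^T\Delta)\}.
$$
For any nonrandom weights $|w_i|\le1$, conditioning on the $\eta_i$ gives
$$
\Big\|\frac1n\sum_iw_ie^{\mathrm it(\alpha_i+\eta_i)}\Big\|_2\le|\varphi(t)|+n^{-1/2}.
$$
Expand $Y$ as a power series in $\Delta$ and apply this to each coefficient. Using (S13), we obtain
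$$
\begin{aligned}
\big\|\sup|Y(\Delta)-Y(0)|\big\|_2&\le\big(e^{pD|t|\theta_I}-1\big)\big(|\varphi|+n^{-1/2}\big)\\
&\le Ce^{2t^2/k}n^{-1/2}\big\{|t\varphi|+\min(1,|t|)\big\}.
\end{aligned}
$$
Since $Y(0)=\varphi S_I+Z_I$, Section S.2 also gives $\|Y(0)-\varphi e^\Psi\|_2\le Cn^{-1/2}\{|t\varphi|+\min(1,|t|)\}$. With perturbed quantities throughout,
$$
|\hat\varphi_I-\varphi|\le e^{2t^2/k}|Y(\Delta)-\varphi e^\Psi|+|\varphi|\big\{e^{4t^2/k}|\hat\Psi_I-\Psi|+|t\delta|\big\}.
$$
Thus (S2) holds on the retained bands with the supremum inside the expectation.

The first display in Case 2 of Section S.3 now gives (S5) for the retained bands with $\tau\ge2$, and the band $\tau=1$ is treated as before. The discarded bands with $\tau\ge2$ have $W_\tau<\tau^{2s+1}$ and satisfy (S5) by Condition A3. On the event above, the loss therefore has expectation at most $C\rho_d$. Markov's inequality completes the proof. ∎
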